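# An order barrier for Galerkin reduction of stiff nonlinear systems, and the exact order of solution and time derivative snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Galerkin reduced order models that reproduce one solution of a nonlinear dissipative system of ODEs on a fixed time interval. We determine their worst-case accuracy uniformly in the dimension and the stiffness of the system. A basis of $m$ vectors, formed from the end values and the Fourier coefficients of the solution, gives an error $O(1/m)$. The constant depends only on the logarithmic norm, the length of the interval and the initial velocity. No basis has a higher order: there are convex gradient systems with smooth, nearly planar solutions on which every $m$-dimensional Galerkin model has error at least $c/m$. For convex gradient systems with Lipschitz constant $\Lambda\ge5$ and $k\ge2$ bounded time derivatives, the optimal worst-case error is of the size $\min\{m^{-1},\sqrt\Lambda\,m^{-k}\}$, and the span of equidistant solution snapshots attains it. If only the initial velocity is bounded, spans of snapshots at prescribed times, with or without time derivatives, do not converge uniformly. When the $m$ times are chosen optimally from knowledge of the solution, both have worst-case order exactly $1/3$.

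## 1. Introduction

Discretized diffusion, reaction and contact problems lead to large systems of ODEs whose Lipschitz constant $\Lambda$ grows without bound as the mesh is refined or a penalty is tightened. Their logarithmic norm $\mu$ often stays bounded. A reduced order model (ROM) replaces such a system by its Galerkin projection onto a small subspace, usually obtained from snapshots by proper orthogonal decomposition (POD). For time integrators, the accuracy that survives as $\Lambda\to\infty$ is described by the theory of B-convergence [7]. This paper treats the corresponding question for Galerkin ROMs.

Our starting point is the work of Kostova, Oxberry, Chand and Arrighi [15]; see also [16]. They compared a ROM built from solution snapshots (Method 1) with one built from solution and time derivative snapshots (Method 2). With $\sigma$ the first neglected singular value and $\Delta$ the snapshot spacing, their bounds have the forms

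$$O(\sigma+\Delta^2)\,e^{\Lambda t}\qquad\text{and}\qquad O(\sigma+\Delta^4)\,e^{\Lambda t},\tag{1.1}$$

where the constants involve time derivatives of the solution. They observed that the true orders might be different, pointed to the logarithmic norm as a way to improve the exponential, and set the goal of selecting the snapshot times rationally.

Known bounds based on the logarithmic norm [4, 24] remove $\Lambda$ from the exponent, but keep a constant of the same kind in front of the projection error. Analyses at the level of the PDE [3, 9, 11, 13, 18, 25] avoid this factor by using a linear principal part and measuring the projection error in stronger norms. Those tools are not available for a general nonlinear dissipative system. Difference quotient snapshots give optimal pointwise bounds for the heat equation [13], but nearly the same bounds hold without them for smooth solutions [9], and their benefit is still debated. Procedures for placing snapshots are given in [19, 23]. The accuracy of linear reduction is usually judged against the Kolmogorov width of the solution set [10], which takes no account of the reduced dynamics.

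We prove two main results, which to our knowledge are new.

The first (Theorem 4.2) is that the stiffness-independent order of Galerkin reduction is exactly one. An explicit basis of time averages attains this order for every dissipative system with bounded initial velocity. No subspace does better, however smooth the solution, even if its Kolmogorov 2-width is arbitrarily small. In particular, both bounds in (1.1) become false if $\Lambda$ is simply replaced by $\mu$. For convex gradient systems we also find the whole transition between the nonstiff and the stiff rate.

The second (Proposition 4.5 and Theorem 4.6) concerns Methods 1 and 2 when there is no bound on the second derivative of the solution. Prescribed times then give no convergence, and random times give order $1/3$. No rule that selects $m$ times from knowledge of the solution improves this exponent.

The table lists the worst-case errors on $[0,1]$ for $\mu=0$, up to constants depending on $k$. Methods 1 and 2 use $m$ snapshot times and no truncation.

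| | Bounded initial velocity | $k\ge2$ bounded derivatives | In addition, convex gradient system with Lipschitz constant $\Lambda\ge5$ |
|---|---|---|---|
| Best space of dimension $m$ | $m^{-1}$ | $m^{-1}$ | $\min\{m^{-1},\sqrt\Lambda\, m^{-k}\}$ |
| Method 1 or 2, equidistant times | no convergence | $m^{-1}$ | $\min\{m^{-1},\sqrt\Lambda\, m^{-k}\}$ |
| Method 1 or 2, best times for the solution | $m^{-1/3}$ | $m^{-1}$ | $\min\{m^{-1},\sqrt\Lambda\, m^{-k}\}$ |

Thus derivative snapshots raise the order in none of these classes. We also give systems on which adding them increases the error from $O(1/m)$ to a constant.

Section 2 fixes the setting. Section 3 derives the upper bounds, and Section 4 constructs three examples that give the matching lower bounds. Section 5 discusses the scope of the results.

## 2. Notation and background

Norms and inner products are Euclidean. We consider

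$$\dot y=f(y),\qquad y(0)=y^0\in\mathbb R^n,\qquad t\in[0,T].\tag{2.1}$$

**Assumption 1.** The map $f:\mathbb R^n\to\mathbb R^n$ is continuous, and for some $\mu\ge0$

$$\langle f(x)-f(x'),x-x'\rangle\le\mu\|x-x'\|^2\qquad\text{for all }x,x'.$$

We call $f$ *dissipative* if $\mu=0$. Under Assumption 1 the solution exists and is unique, and the distance between two solutions grows at most by the factor $e^{\mu t}$. Comparing $y$ with its time shifts gives

$$M:=\max_{[0,T]}\|\dot y\|\le e^{\mu T}\|f(y^0)\|.$$

### 2.1 The reduced model and three choices of space

Let $V\subset\mathbb R^n$ be a linear subspace with orthogonal projection $P$. The Galerkin ROM and its error are

$$\dot z=Pf(z),\quad z(0)=Py^0,\qquad E(V)=\max_{[0,T]}\|y-z\|.\tag{2.2}$$

The reduced vector field satisfies Assumption 1 on $V$ with the same $\mu$.

A *set of $m$ snapshot times* is a set $S=\{0=t_1<\dots<t_m=T\}$. We write $\Delta_i=t_{i+1}-t_i$, and we compare three spaces.

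* **Method 1** uses $V^Y=\operatorname{span}\{y(t_i)\}$.
* **Method 2** uses $V^Z=\operatorname{span}\{y(t_i),\dot y(t_i)\}$.
* **Method 3** uses the span $V^F$ of $y(0)$, $y(T)$ and
$$\int_0^Ty(s)\cos\frac{j\pi s}{T}\,ds,\qquad\int_0^Ty(s)\sin\frac{j\pi s}{T}\,ds,\qquad 0\le j\le\Big\lfloor\frac{m-3}{2}\Big\rfloor .$$

In Method 3 we take $m\ge3$, and $\dim V^F\le m$. Temporal Fourier modes are a familiar tool in modal analysis; see, for example, [5].

### 2.2 Classes of systems

For worst-case statements we take $T=1$ and allow every dimension $n$.

* $\mathcal D$ is the class of dissipative systems with $\|f(y^0)\|\le1$.
* $\mathcal D_k\subset\mathcal D$ requires in addition that $y\in C^k$ and $\|y^{(j)}\|\le1$ on $[0,1]$ for $1\le j\le k$.
* $\mathcal G_{k,\Lambda}\subset\mathcal D_k$ requires in addition that $f=-\nabla\phi$ with $\phi$ convex, and that $f$ is $\Lambda$-Lipschitz.

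The best accuracy that a Galerkin model of dimension $m$ can guarantee on a class $\mathcal C$ is

$$\mathcal E_m(\mathcal C)=\sup_{\mathcal C}\ \inf_{\dim V\le m}E(V).$$

Here the space may be chosen with complete knowledge of $f$ and $y$.

### 2.3 Bounds through the projection error

We recall the standard estimates in terms of $E_0(V)=\max\|y-Py\|$. They start from

$$\tfrac12\tfrac{d}{dt}\|z-Py\|^2=\langle f(z)-f(y),z-Py\rangle.\tag{2.3}$$

If $f$ is $\Lambda$-Lipschitz, adding and subtracting $f(Py)$ gives

$$E(V)\le(1+\Lambda Te^{\mu T})E_0(V).\tag{2.4}$$

Suppose also that $f=-\nabla\phi$ with $\phi$ convex. The Baillon–Haddad inequality [1] states that $\langle f(z)-f(y),z-y\rangle\le-\|f(z)-f(y)\|^2/\Lambda$. The right side of (2.3) is then at most $\Lambda E_0(V)^2/4$, so

$$E(V)\le\big(1+\sqrt{\Lambda T/2}\big)E_0(V).\tag{2.5}$$

Finally, let the times be equidistant with spacing $\Delta$, and let $m\ge k\ge2$. Lagrange interpolation at $k$ consecutive times gives

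$$E_0(V)\le\Delta^k\max\|y^{(k)}\|\qquad\text{for every }V\supseteq V^Y.\tag{2.6}$$

For fixed $\Lambda$, the order of Method 1 is therefore limited only by the smoothness of $y$.

## 3. Error bounds that do not depend on stiffness

### 3.1 A bound for a general reduced space

We do not compare $z$ with $Py$, since nothing useful is known about $f(Py)$. We compare it with convex combinations of points of the trajectory. Comparing two solutions at different times goes back to Kružkov [17] and Bénilan [2], and the averaging step below reflects the convexity of Fitzpatrick's function [6].

Let $\nu_t$, $t\in[0,T]$, be a weakly continuous family of probability measures on $[0,T]$. We call it *admissible for $V$* if

$$w(t)=\int y\,d\nu_t$$

is Lipschitz in $t$ and takes its values in $V$. Define

$$r(t)=\int\dot y\,d\nu_t-\dot w(t),$$

$$d(t)=\frac12\iint\Big[\mu\|y(s)-y(s')\|^2-\langle\dot y(s)-\dot y(s'),y(s)-y(s')\rangle\Big]d\nu_t(s)\,d\nu_t(s').$$

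The integrand of $d$ is nonnegative by Assumption 1. Since $z-w\in V$, at each time $t$ we have

$$
\begin{aligned}
\langle\dot z,z-w\rangle&=\int\langle f(z),z-y(s)\rangle\,d\nu_t(s)\\
&\le\int\Big[\langle\dot y(s),z-y(s)\rangle+\mu\|z-y(s)\|^2\Big]d\nu_t(s)\\
&=\Big\langle\int\dot y\,d\nu_t,\ z-w\Big\rangle+\mu\|z-w\|^2+d .
\end{aligned}
$$

The last line follows by writing $z-y(s)=(z-w)+(w-y(s))$. Hence, almost everywhere,

$$\tfrac12\tfrac{d}{dt}\|z-w\|^2\le\mu\|z-w\|^2+\|Pr\|\,\|z-w\|+d.$$

Put $B=\max_t e^{-\mu t}\|z(t)-w(t)\|$. Since $z(0)-w(0)=P(y^0-w(0))$, integration gives

$$B^2\le\|y^0-w(0)\|^2+2B\int_0^T\|Pr\|\,dt+2\int_0^Td\,dt.$$

Therefore $B\le\|y^0-w(0)\|+2\int\|Pr\|+(2\int d)^{1/2}$. The triangle inequality completes the proof of the following bound.

**Proposition 3.1.** *Under Assumption 1, every family admissible for $V$ satisfies*

$$E(V)\le2e^{\mu T}\Big[\max_{[0,T]}\|y-w\|+\int_0^T\|Pr\|\,dt+\Big(\int_0^Td\,dt\Big)^{1/2}\Big].\tag{3.1}$$

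### 3.2 Methods 1 and 2 for smooth solutions

Suppose that $y\in C^2$ and $\|\ddot y\|\le\Psi_i$ on $[t_i,t_{i+1}]$. For $t=t_i+\lambda\Delta_i$ with $0\le\lambda\le1$, let $\nu_t$ put the weights $1-\lambda$ and $\lambda$ on $t_i$ and $t_{i+1}$. Then $w$ is the piecewise linear interpolant of $y$, so $\|y-w\|\le\Psi_i\Delta_i^2/8$.

Both $\dot y(t_i)$ and $\dot y(t_{i+1})$ lie within $\Psi_i\Delta_i/2$ of the mean of $\dot y$ over the interval, which is $\dot w$. Hence $\|r\|\le\Psi_i\Delta_i/2$. Also $d\le\lambda(1-\lambda)(\mu M^2+M\Psi_i)\Delta_i^2$. Inserting these three estimates in (3.1) proves the next statement.

**Proposition 3.2.** *Under Assumption 1 and the above bounds on $\ddot y$, every $V\supseteq V^Y$ satisfies*

$$E(V)\le2e^{\mu T}\Big[\sum_i\Psi_i\Delta_i^2+\Big(\frac16\sum_i(\mu M^2+M\Psi_i)\Delta_i^3\Big)^{1/2}\Big].$$

*In particular, with equidistant times, Methods 1 and 2 have error $O(1/m)$ uniformly on $\mathcal D_2$.*

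### 3.3 Method 3 for arbitrary solutions

Without a bound on $\ddot y$, the residual $r$ of the previous subsection need not be small. The remedy is to let $\nu_t$ move by translation. Then $r$ comes only from the ends of the interval, and the main part of $d$ is a total derivative. A related telescoping of the dissipation gives the optimal rate of the implicit Euler method for gradient flows [22].

Let $[s]$ denote the point of $[0,T]$ nearest to $s$. Let $X$ be a bounded random variable with a density and with $\mathbb EX^2\le h^2$. Let $\nu_t$ be the law of $[t+X]$. Then $w$ is Lipschitz, and

$$\dot w(t)=\mathbb E\big[\dot y([t+X])\,\mathbf 1_{\{0<t+X<T\}}\big].$$

For fixed $X$, the set of $t\in[0,T]$ with $t+X\notin(0,T)$ has measure at most $|X|$. Consequently

$$\max\|y-w\|\le Mh,\qquad\int_0^T\|r\|\,dt\le Mh.\tag{3.2}$$

To estimate $d$, take an independent copy $X'$ of $X$ and put $q(t)=y([t+X])-y([t+X'])$. Then $\|q\|\le M|X-X'|$. The function $\dot y([t+X])-\dot y([t+X'])$ differs from $\dot q$ by at most $M(|X|+|X'|)$ in $L^1(0,T)$. Thus

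$$-\int_0^T\big\langle\dot y([t+X])-\dot y([t+X']),q\big\rangle dt\le\tfrac12\|q(0)\|^2+M^2|X-X'|\,(|X|+|X'|).$$

We have $\mathbb E|X-X'|^2\le2h^2$ and $\mathbb E(|X|+|X'|)^2\le4h^2$, so the right side has mean at most $4M^2h^2$. Adding the term with $\mu$, we find

$$\int_0^Td\,dt\le(2+\mu T)M^2h^2.\tag{3.3}$$

It remains to choose $X$ so that $w(t)\in V^F$. Let $N=\lfloor(m-3)/2\rfloor$, and let $\Theta$ have the Fejér–Korovkin density [14] on $[-\pi,\pi]$:

$$\kappa(\theta)=\text{const}\cdot\Big|\sum_{j=0}^Na_je^{ij\theta}\Big|^2,\qquad a_j=\sin\frac{(j+1)\pi}{N+2}.$$

Since $a_{j-1}+a_{j+1}=2a_j\cos\frac{\pi}{N+2}$ and $a_{-1}=a_{N+1}=0$, we have $\mathbb E\cos\Theta=\cos\frac\pi{N+2}$. Put $X=T\Theta/\pi$. The inequality $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ on $[-\pi,\pi]$ shows that we may take

$$h=\frac{\pi T}{2(N+2)}\le\frac{\pi T}{m}.$$

The measure $\nu_t$ consists of atoms at $0$ and $T$ and a density proportional to $\kappa(\pi(s-t)/T)$ on all of $(0,T)$. This density is a trigonometric polynomial of degree $N$ in $\pi s/T$, so $w(t)\in V^F$. Combining (3.1)–(3.3) with $2\pi(2+\sqrt{2+\mu T})\le22e^{\mu T}$, we arrive at the main upper bound.

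**Proposition 3.3.** *Under Assumption 1 alone, for $m\ge3$ and every $V\supseteq V^F$,*

$$E(V)\le22\,e^{2\mu T}\,\frac{MT}{m}\le22\,e^{3\mu T}\,\frac{T\|f(y^0)\|}{m}.$$

### 3.4 Methods 1 and 2 at random times

Point snapshots can imitate a translated measure on average, as random nodes do for rough initial value problems [26].

Let $m\ge3$, $J=\lfloor(m-2)^{1/3}\rfloor$ and $h=T/J$. For an offset $\tau\in[0,h)$, let $\nu^\tau_t$ put the weight $(1-|t-\tau-jh|/h)_+$ on $[\tau+jh]$, for each $j\in\mathbb Z$. The corresponding $w^\tau$ is a piecewise linear interpolant of $y([\cdot])$, and

$$\|y-w^\tau\|\le Mh,\qquad\|r^\tau\|\le2M,\qquad d^\tau\le\tfrac14(\mu M^2h^2+2M^2h).$$

If $\tau$ is uniformly distributed, the mean of $\nu_t^\tau$ is the law of $[t+X]$, where $X$ has the triangular density on $[-h,h]$. Let $r$ and $d$ refer to this mean family. They satisfy (3.2) and (3.3).

Draw $J^2$ independent offsets, and let $\hat\nu_t$ be the average of their measures. All the $\hat\nu_t$ are supported on one set of at most $J^3+2$ times, counting $0$ and $T$. We complete it arbitrarily to a set $S$ of $m$ snapshot times.

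The residual is linear in the family, so independence gives $\mathbb E\|\hat r-r\|\le2M/J$. Hence $\mathbb E\int\|\hat r\|\,dt\le3Mh$. The function $d$ is quadratic in the family, so

$$\mathbb E\hat d=(1-J^{-2})\,d+J^{-2}\,\mathbb Ed^\tau,\qquad\text{and therefore}\qquad\mathbb E\int_0^T\hat d\,dt\le\tfrac52(1+\mu T)M^2h^2.$$

The right side of (3.1), with $\|\hat r\|$ in place of $\|P\hat r\|$, thus has mean at most $12e^{2\mu T}MT/J$. Since $m\le9J^3$, Markov's inequality gives the following.

**Proposition 3.4.** *Let $m\ge3$, and draw $S$ as above, independently of the system. Under Assumption 1, for $0<p<1$, with probability at least $1-p$ every $V\supseteq V^Y$ satisfies*

$$E(V)\le25\,p^{-1}e^{2\mu T}MT\,m^{-1/3}.$$

### 3.5 Remarks on the bounds

(a) Each bound holds for every space that contains the stated vectors. Appending the vectors of Method 3 to any POD basis therefore gives the guarantee of Proposition 3.3, without weakening (2.4).

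(b) When $\nu_t$ is supported on snapshot times, $r$ and $d$ can be computed from $\mu$, $y(t_i)$ and $f(y(t_i))$. Derivative snapshots thus give an error certificate, through (3.1), before the ROM is run. For $\mu=0$ and smooth $y$, its leading term is $2(\frac16\sum_i|\langle\dot y,\ddot y\rangle(t_i)|\Delta_i^3)^{1/2}$. Minimizing this term leads to a density of times proportional to $|\langle\dot y,\ddot y\rangle|^{1/3}$.

(c) Suppose that $f(x,t)$ satisfies Assumption 1 for each $t$ and is $L$-Lipschitz in $t$. Append the coordinate $LTt$ and use the space $V\times\mathbb R$. The bounds in terms of $M$ then hold with $\mu+1/(2T)$ in place of $\mu$ and $(M^2+L^2T^2)^{1/2}$ in place of $M$.

## 4. Extremal examples

Throughout this section $T=1$, and $C$ and $c$ denote positive absolute constants. Replacing $f$ by $\lambda f(\cdot/\lambda)$ and $y^0$ by $\lambda y^0$ multiplies the solution and all errors by $\lambda>0$. It preserves dissipativity, gradient structure and the Lipschitz constant. We call this *scaling by $\lambda$*.

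### 4.1 Example A: one system that defeats every subspace

The solution in this example is a planar curve plus a tiny component that visits $8m$ directions. A model that cannot follow the tiny component pays a penalty, which changes its energy balance by a much larger amount.

Let $m\ge1$ and

$$0<\varepsilon\le\delta\le c_0/m,\qquad\varepsilon\le c_0/m^2,\tag{4.1}$$

where $c_0\le1$ is a small absolute constant. Define

$$g(t)=(4m)^{-1/2}(\cos2\pi jt,\ \sin2\pi jt)_{j=1}^{4m}\in\mathbb R^{8m},\qquad\gamma=\varepsilon g.$$

Then $\|g\|=1$, $\|g^{(j)}\|\le(8\pi m)^j$ and $\int_0^1gg^Tdt=I/(8m)$. The speed $\ell=\|\gamma'\|$ is constant, so $\langle\gamma',\gamma''\rangle=0$.

Fix, once and for all, two functions $\theta,a\in C_c^\infty(\mathbb R^2)$ such that

$$\theta(x)=\log(x_1/x_2),\qquad a(x)=\log(x_1^2/x_2)\qquad\text{on }Q=(1/10,2)^2.$$

The arc $x=(e^{-t},e^{-2t})$, $0\le t\le1$, lies in $Q$, and on it $\theta=t$ and $a=0$. On $Q$ we have

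$$\langle\nabla\theta,x\rangle=0,\qquad\langle\nabla a,x\rangle=1.\tag{4.2}$$

For $(x,u)\in\mathbb R^2\times\mathbb R^{8m}$, with $\theta=\theta(x)$ and $a=a(x)$, put

$$\rho=2-\sin(a/\delta),\qquad F_1=\big(\ell,\ u-\gamma(\theta)-\gamma'(\theta)\big),\qquad F_2=\Big(\rho,\ \frac{u-\gamma(\theta)}{\varepsilon}\Big),$$

$$\phi_1=\sqrt2\,\ell\|F_1\|-\ell^2\theta,\qquad\phi_2=\delta^2(\|F_2\|-\rho),\qquad\phi=\tfrac12x_1^2+x_2^2+\phi_1+\beta\phi_2 .$$

The absolute constant $\beta>0$ is chosen below. Since $\|F_1\|\ge\ell$ and $\|F_2\|\ge1$, the potential $\phi$ is smooth.

*Convexity and stiffness.* Let $\partial$ denote differentiation along a unit vector. For any nonvanishing map $F$,

$$-\|\partial^2F\|\le\partial^2\|F\|\le\|\partial^2F\|+\|\partial F\|^2/\|F\|.$$

From (4.1) we have

$$\ell\le C\varepsilon m,\quad\|\partial F_1\|\le1+C\varepsilon m^2,\quad\|\partial^2F_1\|\le C\varepsilon m^3,\quad\|\partial F_2\|\le C/\varepsilon,\quad\|\partial^2F_2\|\le C/\delta^2.$$

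It follows that

$$-Cc_0^2\le\partial^2\phi_1\le\sqrt2+Cc_0,\qquad-C\le\partial^2\phi_2\le C\delta^2/\varepsilon^2.$$

Fix $\beta$ with $\beta C\le1/4$, and then take $c_0$ small. We obtain

$$\tfrac12I\le\nabla^2\phi\le5(\delta/\varepsilon)^2I.\tag{4.3}$$

*The solution.* Let

$$y(t)=(e^{-t},e^{-2t},\varepsilon g(t)).\tag{4.4}$$

The nonnegative function $\phi_2$ vanishes on this curve, so its gradient vanishes there. On the curve we also have $\|F_1\|=\sqrt2\,\ell$, and hence

$$\nabla_u\phi_1=-\gamma',\qquad\nabla_x\phi_1=\big(\langle\gamma',\gamma'+\gamma''\rangle-\ell^2\big)\nabla\theta=0.$$

Therefore $\dot y=-\nabla\phi(y)$.

*The reduced model.* Let $\dim V\le m$, and write the solution of (2.2) as $z=(x,u)$. Suppose that $E(V)\le c_1\delta$, where $c_1$ is a small absolute constant. Then for all $t$,

$$x(t)\in Q,\qquad|a(x(t))|\le\delta,\qquad\|g(\theta(x(t)))-g(t)\|\le\tfrac14.$$

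The component $u(t)$ stays in a subspace $U\subset\mathbb R^{8m}$ of dimension at most $m$. Its orthogonal projection $P_U$ satisfies $\int_0^1\|P_Ug\|^2dt\le1/8$. So there is a set of times of measure at least $1/2$ on which $\operatorname{dist}(g(t),U)\ge\sqrt3/2$. On this set $\|u-\gamma(\theta)\|\ge\varepsilon/2$. Since $\rho\le3$, we have there

$$1-\rho/\|F_2\|\ge1-3/\sqrt{9.25}>1/100.\tag{4.5}$$

Next we use (4.2) and the inequality $\langle u-v,u\rangle\ge-\|u-v\|\,\|v\|$. For all $t$ they give

$$\langle\nabla\phi_1(z),z\rangle=\sqrt2\,\ell\,\frac{\langle u-\gamma-\gamma',u\rangle}{\|F_1\|}\ge-C\varepsilon^2m^2\ge-Cc_0\delta,$$

$$\langle\nabla\phi_2(z),z\rangle=\delta\cos\Big(\frac a\delta\Big)\Big(1-\frac\rho{\|F_2\|}\Big)+\delta^2\,\frac{\langle u-\gamma,u\rangle}{\varepsilon^2\|F_2\|}\ge\frac\delta2\Big(1-\frac\rho{\|F_2\|}\Big)-\delta^2.$$

Every Galerkin solution satisfies $\frac12\frac d{dt}\|z\|^2=-\langle\nabla\phi(z),z\rangle$. Together with (4.5), this shows that

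$$\mathcal J(z):=\tfrac12\|z(0)\|^2-\tfrac12\|z(1)\|^2-\int_0^1(x_1^2+2x_2^2)\,dt\ \ge\ \frac{\beta\delta}{400}-\beta\delta^2-Cc_0\delta\ \ge\ \frac{\beta\delta}{800}$$

if $c_0$ is small enough. On the other hand, $\mathcal J(y)=0$ and $|\mathcal J(z)-\mathcal J(y)|\le CE(V)$. So either $E(V)>c_1\delta$ or $E(V)\ge\beta\delta/(800C)$. We have proved the following.

**Proposition 4.1.** *There are absolute constants $c_0,c>0$ with this property. For all $m,\varepsilon,\delta$ satisfying (4.1), there is $\phi\in C^\infty(\mathbb R^{8m+2})$ satisfying (4.3) whose gradient flow has the solution (4.4), and for which*

$$E(V)\ge c\,\delta\qquad\text{for every subspace }V\text{ with }\dim V\le m.$$

Take $\delta=c_0/m$ and let $\varepsilon\to0$. The solution converges with all its derivatives to a fixed planar curve, and its Kolmogorov 2-width is at most $\varepsilon$. For fixed snapshot times, the third singular value of either snapshot matrix tends to zero. Yet the error of every $m$-dimensional Galerkin model stays above $cc_0/m$.

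Now let $k\ge2$ and $\Lambda\ge5$, and choose

$$\varepsilon=c_0(8\pi m)^{-k},\qquad\delta=\min\{c_0/m,\ \varepsilon\sqrt{\Lambda/5}\}.$$

Then (4.1) holds, $\nabla^2\phi\le\Lambda I$, and $\|y^{(j)}\|\le2^{k+1}$ for $1\le j\le k$. After scaling by $2^{-k-1}$, the system belongs to $\mathcal G_{k,\Lambda}$. This bounds $\mathcal E_m(\mathcal G_{k,\Lambda})$ from below, and taking $\Lambda$ large does the same for $\mathcal D_k$ and $\mathcal D$. The matching upper bounds are (2.5)–(2.6) and Propositions 3.2 and 3.3. This establishes the first main result.

**Theorem 4.2.** *Let $k\ge2$, $\Lambda\ge5$ and $m\ge\max\{k,3\}$. Then, with constants depending only on $k$,*

$$\mathcal E_m(\mathcal D)\asymp\mathcal E_m(\mathcal D_k)\asymp\frac1m,\qquad\mathcal E_m(\mathcal G_{k,\Lambda})\asymp\min\Big\{\frac1m,\ \frac{\sqrt\Lambda}{m^k}\Big\}.$$

*Method 3 attains the rate on $\mathcal D$. Methods 1 and 2 with equidistant times attain the rates on $\mathcal D_k$ and $\mathcal G_{k,\Lambda}$.*

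### 4.2 Systems with a prescribed solution and a prescribed reduced solution

In the next two examples we choose the curves first and fit a vector field to them afterwards, as in the adversary arguments of [21].

Call a $C^2$ curve $y$ on $[0,1]$ *strictly dissipative* if, for some $\kappa>0$ and all $t,s$,

$$\langle\dot y(t)-\dot y(s),y(t)-y(s)\rangle=\tfrac12(\partial_t+\partial_s)\|y(t)-y(s)\|^2\le-\kappa(t-s)^2.\tag{4.6}$$

This property survives perturbations that are small in $C^2$. The permitted size depends only on $\kappa$ and on the $C^2$ norm of the curve. For $e^{-t}\mathbf e_1$, with $\mathbf e_1$ the first coordinate vector, the left side is $-(e^{-t}-e^{-s})^2$, and we may take $\kappa=e^{-2}$.

Let $y$ and $\tilde z$ be strictly dissipative curves, $S$ a set of snapshot times and $b$ a vector. Assume that

$$\langle b,\tilde z(t)\rangle=0\ \text{ for all }t,\qquad\langle b,y(s)\rangle=0\ \text{ for }s\in S,\qquad\langle b,y(s)\rangle>0\ \text{ for }s\notin S,\tag{4.7}$$

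$$G(t,s):=\langle\dot{\tilde z}(t)-\dot y(s),\tilde z(t)-y(s)\rangle<0\qquad\text{for }t\in[0,1],\ s\in S.\tag{4.8}$$

By compactness, $G(t,s)-\lambda\langle b,y(s)\rangle<0$ on $[0,1]^2$ for some large $\lambda$. Consider all pairs $(x,v)$ of the forms $(y(s),\dot y(s))$ and $(\tilde z(t),\dot{\tilde z}(t)+\lambda b)$. For small $\tau>0$, any two of them satisfy

$$\langle v-v',x-x'\rangle\le-\tfrac\tau2\|v-v'\|^2.$$

For two pairs on the same curve this follows from (4.6). For pairs on different curves, the left side is bounded above by a negative constant.

The inequality says that $x\mapsto x+\tau v$ is well defined and 1-Lipschitz. Following Minty [20], we apply Kirszbraun's theorem [12]: a 1-Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a 1-Lipschitz extension $R$ to all of $\mathbb R^n$. The field $f=(R-I)/\tau$ is Lipschitz and dissipative, and $\dot y=f(y)$.

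If $V\subset b^\perp$ contains the curve $\tilde z$, then $\tilde z$ solves the reduced differential equation on $V$. Its distance from the solution $z$ of (2.2) is therefore nonincreasing. This gives the first tool.

**Proposition 4.3.** *Let $y$ and $\tilde z$ be strictly dissipative curves satisfying (4.7) and (4.8). There is a Lipschitz dissipative $f$ with $\dot y=f(y)$ such that*

$$E(V)\ge\|\tilde z(1)-y(1)\|-\|\tilde z(0)-y(0)\|$$

*for every subspace $V\subset b^\perp$ that contains $y(0)$ and the curve $\tilde z$.*

We next arrange for a suitable $b$ to exist and for $V^Y$ to contain enough directions. Let $y_*$ be a $C^\infty$ strictly dissipative curve in $H=\mathbb R^{n_0}$, where $n_0\ge2$ and $m\ge2n_0$.

For an $H$-valued polynomial $\pi$ of degree less than $m$ and for $\mathbf t\in[0,1]^m$, let $B(\mathbf t)$ be the $n_0\times m$ matrix whose columns are the divided differences $(y_*+\pi)[t_1,\dots,t_j]$. Repeated nodes are allowed. By Newton's interpolation formula, $\pi$ is a smooth function of the pair $(\mathbf t,B(\mathbf t))$.

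The matrices of rank at most $n_0-2$ form a finite union of manifolds of codimension at least $2(m-n_0+2)>m$. So the polynomials $\pi$ for which some $B(\mathbf t)$ has such a rank lie in smooth images of manifolds of dimension less than $n_0m$. They form a null set. Choose an arbitrarily small $\pi$ outside this set. By compactness, the singular value $\sigma_{n_0-1}(B(\mathbf t))$ has a positive lower bound $\sigma_*$ on $[0,1]^m$.

Now append a small moment curve:

$$y(t)=\big(y_*(t)+\pi(t),\ \varepsilon(1,t,\dots,t^{2m})\big)\in H\oplus\mathbb R^{2m+1}.\tag{4.9}$$

Given $S$, let $b$ have zero component in $H$, and let its other entries be the coefficients of $\prod_i(t-t_i)^2$. This is the classical argument for the neighborliness of the moment curve [8]. We get

$$\langle b,y(s)\rangle=\varepsilon\prod_i(s-t_i)^2,\qquad\text{and hence}\qquad b\perp V^Z.\tag{4.10}$$

The space $V^Y$ is the range of the stacked matrix $\binom{B}{\varepsilon B'}$, where $B=B(\mathbf t)$ and $\|B'\|$ is bounded in terms of $m$. Let $H_S$ be the span of the first $n_0-1$ left singular vectors of $B$. For $x\in H_S$ put $Lx=(x,\varepsilon B'B^+x)$, where $B^+$ is the pseudoinverse. Then $Lx\in V^Y$ and $\|Lx-x\|\le\varepsilon\|B'\|\,\|x\|/\sigma_*$. Taking $\varepsilon$ small gives the second tool.

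**Proposition 4.4.** *Let $y_*$ be as above, with $m\ge2n_0$, and let $\delta>0$. There is a strictly dissipative curve (4.9) with $\|y-y_*\|_{C^2}\le\delta$ and the following property. For every set $S$ of $m$ snapshot times there are a vector $b$ satisfying (4.10), a hyperplane $H_S\subset H$ and a linear map $L:H_S\to V^Y$ with $\|Lx-x\|\le\delta\|x\|$.*

If $S$ is fixed in advance, it suffices that $m\ge n_0$, and we may take $H_S=H$. Indeed, an arbitrarily small $\pi$ then gives the single matrix $B(\mathbf t)$ full rank.

### 4.3 Example B: prescribed snapshot times

Fix $S$ with $m\ge3$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $\omega$ with $\cos\omega t_i\ge3/4$ for all $i$. The curve

$$y_*(t)=(e^{-t},\ \omega^{-1}\sin\omega t,\ \omega^{-1}\cos\omega t)$$

is strictly dissipative, because its circular part contributes zero to (4.6). Apply Proposition 4.4 in the version for fixed $S$, and set

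$$\tilde z(t)=e^{-t}y(0)+\tfrac{1+t}2\,L\mathbf e_2\in V^Y.$$

As $\omega\to\infty$ and $\delta\to0$, this curve converges in $C^2$ to the strictly dissipative curve $e^{-t}\mathbf e_1+\frac{1+t}2\mathbf e_2$. For $s\in S$,

$$G(t,s)=-(e^{-t}-e^{-s})^2+\tfrac{1+t}2\big(\tfrac12-\cos\omega s\big)+o(1)\le-\tfrac18+o(1).$$

Proposition 4.3 gives one system on which both methods have error at least $1/2-o(1)$. Its initial speed is $\sqrt2+o(1)$. After scaling by $0.7$, it belongs to $\mathcal D$ and both errors exceed $1/3$.

A variant separates the two methods. Let the times be equidistant with spacing $\Delta$, and let $\omega$ be a large multiple of $2\pi/\Delta$. Use (4.9) with $\pi=0$ and with $\varepsilon$ small, depending on $\omega$. Then (4.10) still holds. The space $V^Z$ contains $y(0)+\dot y(0)=\mathbf e_2+o(1)$. Using this vector in place of $L\mathbf e_2$, we again get a system with $E(V^Z)\ge1/2-o(1)$.

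For Method 1 on the same system, note that $\mathbf e_2\perp V^Y$ and $\dot y(t_i)=-e^{-t_i}\mathbf e_1+\mathbf e_2+o(1)$. The measures of Section 3.2 therefore give, up to terms $o(1)$,

$$\|y-w\|\le\Delta^2/8,\qquad\|Pr\|\le\Delta/2,\qquad d\le\Delta^2/4.$$

By (3.1), $E(V^Y)\le\frac94\Delta+o(1)$. Scaling by $0.7$ completes the proof of the following.

**Proposition 4.5.** *Let $m\ge3$.*

*(i) For every set of $m$ snapshot times there is a system in $\mathcal D$, with Lipschitz $f$, such that $E(V^Y)\ge1/3$ and $E(V^Z)\ge1/3$.*

*(ii) For equidistant times there is a system in $\mathcal D$, with Lipschitz $f$, such that $E(V^Y)\le2/(m-1)$ and $E(V^Z)\ge1/3$.*

### 4.4 Example C: snapshot times adapted to the solution

We now need one curve that works for all $S$. Its velocity will contain a fast oscillation that about $m^{2/3}$ samples cannot average out. Many time windows of length $m^{-1/3}$ contain no more samples than that. The reduced solution will accumulate the resulting bias from one window to the next.

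We first fix a small absolute constant $\alpha\le1/160$, and then a multiple $K$ of $10$ with $K\ge20200/\alpha$. The constants $C$ do not depend on $\alpha$ or $K$. Let $m$ be large in terms of $K$, and put

$$J=K\lfloor m^{1/3}/K\rfloor,\qquad h=1/J,\qquad D=KJ^2/10,\qquad\beta=h/\sqrt{2K}.$$

Then $J^3\le m\le2J^3$. Divide $[0,1)$ into the *windows* $I_j=[(j-1)h,jh)$, and collect them into $J/K$ *groups* of $K$ consecutive windows.

*The solution.* Let

$$q(\theta)=(\sqrt{c_j}\cos j\theta,\ \sqrt{c_j}\sin j\theta)_{j=1}^D,\qquad c_j=\frac2D\Big(1-\frac j{D+1}\Big).$$

Then $\|q\|=1$, and the nonnegativity of the Fejér kernel gives

$$\langle q(\theta),q(\theta')\rangle\ge-1/D.\tag{4.11}$$

Let $\zeta$ be the primitive of $q$ with mean zero. We have $\langle\zeta(\theta),\zeta(\theta')\rangle=R(\theta-\theta')$ for a function $R$ with $|R|\le1$.

Choose a smooth curve of unit vectors $p(t)\in\mathbb R^{J/K}$ with nonnegative entries. We require that $p_l\ge1/2$ on the $l$-th group and that $p_l=0$ at distance $h$ or more from it. Let

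$$\mathcal N=\mathbb R^{J/K}\otimes\mathbb R^{2D},\qquad H=\mathbb R\mathbf e_1\oplus\mathcal N\oplus\mathbb R^{J+1}.$$

Thus $\mathcal N$ has one block $\mathbb R^{2D}$ for each group, and $\dim H=J^3/5+J+2\le m/2$. Define

$$y_*(t)=e^{-t}\mathbf e_1+\omega^{-1}p(t)\otimes\zeta(\omega t),\qquad\eta(t)=p(t)\otimes q(\omega t).$$

The second term of $y_*$ contributes

$$\omega^{-2}R(\omega(t-s))\,\langle\dot p(t)-\dot p(s),p(t)-p(s)\rangle$$

to (4.6). So $y_*$ is strictly dissipative for large $\omega$. Let $y$ be the curve given by Proposition 4.4. For fixed $m$, as $\omega\to\infty$ and $\delta\to0$, we have uniformly in $t$

$$y(t)=e^{-t}\mathbf e_1+o(1),\qquad\dot y(t)=-e^{-t}\mathbf e_1+\eta(t)+o(1).\tag{4.12}$$

*The biased directions.* Let $S$ be any set of $m$ snapshot times, and let $v\in H$ be a normal vector of $H_S$. Put $I^-=[0.1,0.3]$ and $I^+=[0.7,0.9]$. Let $v^\pm$ be the component of $v$ in the blocks whose groups meet $I^\pm$. We assume $\|v^-\|\le\|v^+\|$. In the opposite case the two intervals exchange roles.

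Call a window *active* if it lies in $I^-$ and contains at most $20J^2$ points of $S$. At least $J/5-2$ windows lie in $I^-$, and at most $J/10$ windows contain more than $20J^2$ points. So at least $J/12$ windows are active.

Suppose that $I_j$ is active and meets $S$. Let $\bar q$ be the point of least norm in the convex hull of $\{q(\omega s):s\in S\cap I_j\}$. By (4.11),

$$\|\bar q\|^2\ge\frac1{20J^2}-\frac1D\ge\frac{h^2}{25}.$$

Let $u_j\in\mathcal N$ be the vector $\bar q/\|\bar q\|$, placed in the block of the group that contains $I_j$. For all other windows put $u_j=0$. The minimality of $\bar q$ gives $\langle\bar q,q(\omega s)\rangle\ge\|\bar q\|^2$ for $s\in S\cap I_j$. With (4.11), we obtain

$$\langle u_j,\eta(s)\rangle\ge\frac h{10}\quad(I_j\text{ active},\ s\in S\cap I_j),\qquad\langle u_j,\eta(s)\rangle\ge-\frac{50h}K\quad(\text{all }j,s).\tag{4.13}$$

The Gram matrix of the $u_j$ is block diagonal with blocks of size $K$, so it is at most $KI$. Put

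$$u_j'=u_j-\langle u_j,v^-\rangle\,v^+/\|v^+\|^2,$$

with $u_j'=u_j$ if $v^+=0$. These vectors lie in $H_S$, and their Gram matrix $\Gamma$ is at most $2KI$.

The intersection of $H_S$ with the summand $\mathbb R^{J+1}$ has dimension at least $J$. Choose vectors $u_1'',\dots,u_J''$ in it with Gram matrix $2KI-\Gamma$. The vectors

$$\tilde u_j=(u_j'+u_j'')/\sqrt{2K}$$

are then orthonormal, belong to $H_S$, and are orthogonal to $\mathbf e_1$.

*A uniform rotation through these directions.* Let $\tau_j$ be the midpoint of $I_j$, and put

$$\psi_j(t)=\bigg(\frac{2\sin(\pi J(t-\tau_j)/2)}{J\sin\pi(t-\tau_j)}\bigg)^2,\qquad u(t)=\sum_{j=1}^J\psi_j(t)\,\tilde u_j.$$

The $\psi_j$ are translates of a Fejér kernel of period one and degree less than $J/2$. They satisfy $0\le\psi_j\le1$, $\psi_j(\tau_j)=1$, and $\psi_j\ge1/2$ on $I_j$.

The midpoint rule with $J$ nodes is exact for trigonometric polynomials of degree less than $J$. It follows that $\sum_j\psi_j=2$ and that $\langle u(t),u(s)\rangle$ depends only on $t-s$. In particular, $\|u\|^2$ is a constant in $[1,2]$. The same exactness and Parseval's identity give $\|\dot u\|\le\pi J\|u\|$.

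Let $s\in S$ and $|t-s|\le0.1$. By construction,

$$\sqrt{2K}\,\langle u(t),\eta(s)\rangle=\sum_j\psi_j(t)\langle u_j,\eta(s)\rangle-\Big\langle\sum_j\psi_j(t)u_j,\ v^-\Big\rangle\frac{\langle v^+,\eta(s)\rangle}{\|v^+\|^2},$$

where the last term is absent if $v^+=0$. That term vanishes unless $s\ge0.6$. If $s\ge0.6$, then $t\ge1/2$, so $\psi_j(t)\le Ch^2$ for every active window. The term is then bounded in absolute value by

$$\Big\|\sum_j\psi_j(t)u_j\Big\|\le C\sqrt K\,h^{3/2}\le h/K.$$

Using (4.13) and $101/K\le\alpha/200$, we conclude that for $s\in S$,

$$\langle u(t),\eta(s)\rangle\ge\begin{cases}-\alpha\beta/200&\text{if }|t-s|\le0.1,\\ \beta/40&\text{if }t\text{ and }s\text{ lie in the same active window.}\end{cases}\tag{4.14}$$

*The reduced solution.* Choose a smooth function $\chi$ with $0\le\chi\le1$ and $|\dot\chi|\le C/h$. We require that it is supported in the middle halves of the active windows and equals one on their middle quarters. Then $\int_0^1\chi\ge1/48$. Put

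$$a(t)=\alpha\beta\Big(1-\frac t{100}+\int_0^t\chi\Big),\qquad\xi(t)=a(t)u(t).$$

We have

$$\tfrac12\alpha\beta\le a\le2\alpha\beta,\qquad|\dot a|\le\alpha\beta,\qquad|\ddot a|\le C\alpha\beta J,\qquad a(1)-a(0)\ge\alpha\beta/100.$$

Since $\|u\|$ is constant,

$$\|\xi(t)-\xi(s)\|^2=\|u\|^2(a(t)-a(s))^2+a(t)a(s)\|u(t)-u(s)\|^2.$$

The operator $\partial_t+\partial_s$ annihilates $\|u(t)-u(s)\|^2$. So $\xi$ contributes at most $C\alpha^2\beta^2J^2(t-s)^2\le C\alpha^2(t-s)^2$ to (4.6). For small $\alpha$, the curve $e^{-t}\mathbf e_1+\xi(t)$ is therefore strictly dissipative with $\kappa=1/10$. Its $C^2$ norm is bounded in terms of $m$ alone. Consequently

$$\tilde z(t)=e^{-t}y(0)+L\xi(t)\in V^Y$$

is strictly dissipative for large $\omega$ and small $\delta$, uniformly in $S$. Condition (4.7) holds by (4.10).

It remains to verify (4.8). By (4.12), $G=G_0+o(1)$ uniformly in $S$, where

$$G_0(t,s)=-(e^{-t}-e^{-s})^2+a(t)\Big[\dot a(t)\|u\|^2-\langle u(t),\eta(s)\rangle\Big].$$

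For $s\in S$ we use (4.14) and distinguish four cases.

1. If $|t-s|>0.1$, then $G_0\le-e^{-2}/100+C\beta$, which is negative for large $m$.
2. If $|t-s|\le0.1$ and $\chi(t)=0$, the bracket is at most $-\alpha\beta/100+\alpha\beta/200<0$.
3. If $\chi(t)>0$ and $s$ lies in the window of $t$, the bracket is at most $2\alpha\beta-\beta/40<0$.
4. Otherwise $\chi(t)>0$ and $h/4\le|t-s|\le0.1$. Then $G_0\le-h^2/(16e^2)+6\alpha^2\beta^2<0$.

In every case $G_0$ has a negative upper bound that does not depend on $S$, $\omega$ or $\delta$. We can therefore fix $\omega$ and $\delta$, and with them the curve $y$, so that (4.8) holds for all $S$.

Proposition 4.3 applies to both $V^Y$ and $V^Z$. It gives errors of at least

$$\|u\|\,(a(1)-a(0))-o(1)\ge\alpha\beta/200\ge c\,m^{-1/3}.$$

Scaling by $0.7$ puts the system in $\mathcal D$. Together with Proposition 3.4, this proves the second main result.

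**Theorem 4.6.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for $m\ge m_0$.*

*(i) For every solution $y$ of a system in $\mathcal D$ there is a set of $m$ snapshot times, depending only on $y$, such that*
$$\max\{E(V^Y),E(V^Z)\}\le50\,m^{-1/3}$$
*for every system in $\mathcal D$ with this solution. The random set of Section 3.4 has this property with probability at least $1/2$.*

*(ii) There is a curve $y$ such that, for every set of exactly $m$ snapshot times, some system in $\mathcal D$ with Lipschitz $f$ and with solution $y$ satisfies*
$$\min\{E(V^Y),E(V^Z)\}\ge c\,m^{-1/3}.$$

Part (i) is uniform over all systems with the same solution because the right side of (3.1) involves $f$ only through $y$.

## 5. Discussion

For stiff nonlinear systems, a small projection error does not guarantee an accurate Galerkin model. Proposition 3.1 identifies a property that does: the space should contain positive, localized time averages of the solution that move almost by translation. Fourier coefficients provide such averages. Point snapshots provide them when the solution is smooth, and otherwise only up to a sampling error. Example A shows that the resulting first order cannot be improved, even when the Kolmogorov widths are negligible.

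These results answer the questions of [15] in the worst-case sense. The gap between the orders 2 and 4 in (1.1) comes from the two interpolation formulas used to derive the bounds. In each class considered here, the two methods have the same order. Derivative snapshots remain useful for certifying a reduced space and for placing the snapshots, as described in Section 3.5(b).

The results have several limitations. They concern Galerkin projection onto linear subspaces and the reproduction of a single trajectory, and the upper bounds require that the stated vectors be kept without truncation. The extremal systems are constructed, their dimension grows with $m$, and a particular PDE may behave much better. In Theorem 4.6(ii) the vector field is chosen after the times. That bound therefore covers every selection rule based on the solution and its derivatives, but not rules that also evaluate $f$ away from the trajectory. Theorem 4.2 has no such restriction. Finally, Examples B and C are not constructed as gradient systems, and we have not determined the order of point snapshots for convex gradient systems with nonsmooth solutions.
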